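# UNIVERSAL CONSISTENCY OF LEAST SQUARES WITH ADDITIVE DISCRETE REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cell means are universally consistent when the regressors are discrete. We ask whether least squares keeps this property, under i.i.d. sampling, when the regression function is additive and each of $q$ discrete regressors has its own set of dummies. For $q\ge2$ the property fails in $L^r$ for every $r\ge1$. However, if $q=2$ and the conditional variance is at most $\sigma^2$, the $r$-th absolute moment of the error on estimable cells is at most $C_r(\sigma^2d/n)^{r/2}$ for every $0<r<1$. Here $d$ is the expected rank of the design and $C_r$ depends on $r$ alone. The joint distribution of the two regressors is arbitrary. With $q=3$, consistency can fail for every $r>0$, even with a bounded response. Two and three regressors also differ in the efficiency of the dummy variable estimate of a homoskedastic partially linear model.

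## 1. INTRODUCTION

The subject of this paper is least squares regression on several sets of dummy variables, when nothing is assumed about the distribution of the discrete variables which generate them.

Delgado and Mora (1993) showed that averaging the responses within each cell of a discrete regressor is universally consistent in the sense of Stone (1977). They deduced that the partially linear model can be estimated efficiently without smoothing. For samples in which most cells are nearly empty they suggested grouping or smoothing. Applied work often takes a third route and gives each discrete variable its own additive effect, as in the worker and firm model of Abowd, Kramarz and Margolis (1999). Like cell means, the resulting weights need no bandwidth and reproduce the regression function exactly wherever it is estimable. We ask which of the universal properties of cell means they retain.

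Earlier work conditions on the design, restricts it, or changes the estimate. For two sets of effects, Jochmans and Weidner (2019) bound variances through the degrees and the spectral gap of the observed graph. Chen, Xi and Yu (2024) show that the minimax error in a cell is governed by an effective resistance in that graph. Neither paper says how large these quantities are when the graph is sampled from an arbitrary distribution. For random designs, Mourtada (2022) bounds the expected risk of least squares under a small-ball condition which excludes discrete regressors. The distribution-free bounds of Györfi et al. (2002, Theorem 11.3) and Forster and Warmuth (2002) concern truncated or shrunken predictions and use boundedness assumptions. We know of no earlier distribution-free moment bound at the parametric rate for two-way least squares itself.

Section 2 gives such a bound, for moments of order less than one and bounded conditional variance. It rests on a property of randomly sampled two-way designs: a new cell is unlikely to be estimable and yet have a large variance. The same section shows that Stone's property fails with two regressors, and that no such bound exists with three. Section 3 treats the partially linear model. The appendix contains the proofs.

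## 2. LEAST SQUARES WEIGHTS WITH ADDITIVE DISCRETE REGRESSORS

Let $(Y,Z),(Y_1,Z_1),\dots,(Y_n,Z_n)$ be i.i.d., with $E|Y|<\infty$, and suppose that

$$Z=(Z^{(1)},\dots,Z^{(q)})\text{ has countable support }\mathcal D, \tag*{[2.1]}$$

$$m(z)\equiv E[Y\mid Z=z]=m_1(z^{(1)})+\dots+m_q(z^{(q)}),\qquad z\in\mathcal D. \tag*{[2.2]}$$

Functions of the form [2.2] are called *additive*. Their components need not be integrable. The values of $Z$ are *cells* and the values of its coordinates are *levels*. Levels of different coordinates are regarded as distinct. The letters $C,c$ denote positive constants which depend only on their subscripts.

Let $x(z)$ be the vector of dummies of $z$, indexed by the levels. A cell $z$ is *estimable* if

$$\textstyle\sum_j W_j\,x(Z_j)=x(z) \tag*{[2.3]}$$

has a solution, and $I_n(z)$ is the indicator of this event. Let $(W_{nj}(z))_{j\le n}$ be the solution of least Euclidean norm, or zero if there is no solution. Define

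$$\textstyle\hat m(z)=\sum_jW_{nj}(z)Y_j,\qquad R_n(z)=\sum_jW_{nj}(z)^2 .$$

On estimable cells $\hat m$ is the ordinary least squares prediction. With homoskedastic errors its conditional variance is $\sigma^2R_n(z)$. For $q=1$ these are exactly the weights of Delgado and Mora, including their convention for empty cells. With $U_j=Y_j-m(Z_j)$,

$$\textstyle\hat m(z)-m(z)=\sum_jW_{nj}(z)U_j-(1-I_n(z))\,m(z). \tag*{[2.4]}$$

Let $d_n$ be the expected rank of $x(Z_1),\dots,x(Z_n)$, which is at most the number of levels, and put $\rho_n=d_n/n$. A standard exchangeability argument (lemma 1) gives, for every $q$,

$$\rho_n\to0,\qquad P(I_n(Z)=0)\le\rho_n,\qquad P(R_n(Z)>t)\le(1+1/t)\rho_n. \tag*{[2.5]}$$

The last bound does not vanish as $t\to\infty$, so it controls no moment. Our main result supplies the missing decay when $q=2$. Put $\Psi(\kappa)=\{\kappa\log(e/\kappa)\}^{1/2}$ for $0<\kappa\le1$, $\Psi(0)=0$, and $\Psi(\kappa)=1$ for $\kappa>1$.

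**THEOREM 1:** *If [2.1] holds with $q=2$, then for every $n\ge1$:*

*(a) $P(R_n(Z)>t)\le C(t^{-1}\log t)^{1/2}$ for all $t\ge2$.*

*(b) $P(R_n(Z)>u\rho_n)\le C_\gamma u^{-\gamma}$ for all $u\ge1$ and $0<\gamma<1/2$.*

*(c) Delete a set $T$ of observations, chosen by any rule, possibly randomized, which uses the sample but not $Z$. If $E|T|\le\kappa n$, the probability that $Z$ is estimable before the deletion and not after it is at most $C\Psi(\kappa)$.*

PROOF: In the appendix. ∎

**COROLLARY 1.1:** *If [2.1] and [2.2] hold with $q=2$, $\mathrm{Var}(Y\mid Z)\le\sigma^2$ and $0<r<1$, then for every $n\ge1$,*

$$E\big[|\hat m(Z)-m(Z)|^rI_n(Z)\big]\le C_r(\sigma^2d_n/n)^{r/2}. \tag*{[2.6]}$$

*Moreover, $E|\hat m(Z)-m(Z)|^r=o(1)$.*

**COROLLARY 1.2:** *If [2.1] and [2.2] hold with $q=2$, $EY^2<\infty$ and $0<r<1/2$, then $E|\hat m(Z)-m(Z)|^r=o(1)$.*

PROOFS: In the appendix. ∎

The rate in [2.6] cannot be improved. Let $Z$ be uniform on $\{1,\dots,L\}^2$ and $n\ge4L$. With probability at least $1/4$, $Z$ is estimable and at most $4n/L$ observations share its first level. Their weights sum to one, so $R_n(Z)\ge L/4n\ge\rho_n/8$. With normal errors this reverses [2.6] up to a constant. Thus, for these moments, no two-way design is worse in order than a balanced one.

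Part (a) can also be read within the sample. An observation which is estimable from the others has leverage $R/(1+R)$, where $R$ is computed from the others. Hence, for $\delta\le1/3$, the expected fraction of observations with leverage in $(1-\delta,1)$ is at most $C\{\delta\log(1/\delta)\}^{1/2}$. This bears on leave-out methods such as that of Kline, Saggio and Sølvsten (2020), which discard leverages equal to one and need the others to stay away from one. Random sampling is essential here: in a fixed design forming a single cycle, every leverage is $1-1/n$.

Stone's property of order $r\ge1$ would say that [2.1], [2.2] and $E|Y|^r<\infty$ imply $E|\hat m(Z)-m(Z)|^r\to0$. Delgado and Mora proved it for $q=1$. Put $r_0=\log_2\{(1+\sqrt5)/2\}=0.694\ldots$

**THEOREM 2:** *There is a distribution satisfying [2.1] with $q=2$ for which*

$$\limsup_nE|\hat m(Z)-m(Z)|^r=\infty \tag*{[2.7]}$$

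*holds in both of the following cases:*

*(a) for every $r>2r_0$, when $Y$ is a fair sign independent of $Z$;*

*(b) for every $r>r_0$, for a certain response with $m=0$ and $EY^2\le1$.*

PROOF: In the appendix. ∎

So Stone's property fails for $1\le r\le2$ by (b), and for $r\ge2$ by (a). Adding constant coordinates extends this to every $q\ge2$.

We have not located the exact order at which consistency is lost when $q=2$. The range $1\le r\le2r_0$ remains open under bounded conditional variance, and the range $1/2\le r\le r_0$ under $EY^2<\infty$. With three regressors no positive order survives.

**THEOREM 3:** *Let $q=3$.*

*(a) There is $c>0$ such that, for all large $L$ and $Z$ uniform on $\{1,\dots,L\}^3$, some $n\le4L$ satisfies $P(R_n(Z)>cL^{1/2})\ge c$.*

*(b) There is a distribution satisfying [2.1] for which [2.7] holds for every $r>0$, when $Y$ is a fair sign independent of $Z$.*

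PROOF: In the appendix. ∎

## 3. PARTIALLY LINEAR REGRESSION WITH ADDITIVE DISCRETE REGRESSORS

Now let $(Y_i,X_i,Z_i)$, $i\le n$, be i.i.d. copies of $(Y,X,Z)$, where

$$Y=\beta'X+\theta(Z)+U,\qquad\theta\text{ additive},\qquad E[U\mid X,Z]=0, \tag*{[3.1]}$$

$$E[U^2\mid X,Z]=\sigma^2\in(0,\infty),\qquad E\|X\|^2<\infty. \tag*{[3.2]}$$

Let $H$ be the $n\times n$ orthogonal projection on the columns of dummies, and let bold letters denote stacked observations. Define

$$\hat\Phi=\frac{\mathbf X'(I-H)\mathbf X}{n},\qquad\hat\beta=\hat\Phi^{-1}\frac{\mathbf X'(I-H)\mathbf Y}{n},\qquad\hat\sigma^2=\frac{\|(I-H)(\mathbf Y-\mathbf X\hat\beta)\|^2}{n}.$$

Two subspaces of $L^2$ are relevant. The first, $\mathcal S$, consists of all square integrable additive functions of $Z$; the appendix shows that it is closed. The second, $\mathcal S_0$, is the closure of the additive functions with bounded components. Let $\Phi$ and $\Phi_0$ be the second moment matrices of the residuals of $X$ after projection on $\mathcal S$ and on $\mathcal S_0$.

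With normal errors and bounded components, the information bound for $\beta$ is $\sigma^2\Phi_0^{-1}$. Indeed, if $g$ is a vector of additive functions with bounded components, the submodel $(\beta+b,\theta-b'g)$ has information $\sigma^{-2}E[(X-g)(X-g)']$.

**THEOREM 4:** *Assume [2.1], [3.1] and [3.2].*

*(a) For every $q$, if $\Phi$ is positive definite, then $\hat\Phi\to_p\Phi$, $\hat\sigma^2\to_p\sigma^2$ and $n^{1/2}(\hat\beta-\beta)\to_dN(0,\sigma^2\Phi^{-1})$.*

*(b) If $q\le2$, then $\Phi=\Phi_0$.*

*(c) If $q=3$, then for every $\varepsilon>0$ there is a distribution of $(X,Z)$, with $X$ scalar and bounded, such that $\Phi=\varepsilon^2$ and $\Phi_0=1+\varepsilon^2$.*

PROOF: In the appendix. ∎

Asymptotic normality with many controls is familiar; see Cattaneo, Jansson and Newey (2018). The role of (a) is to identify the limit as $\Phi$ rather than $\Phi_0$.

The loss in (c) is avoidable. In that example, if $\theta$ has bounded components, regressing $Y$ on $X$ alone is consistent with asymptotic variance $(\sigma^2+E\theta(Z)^2)/(1+\varepsilon^2)$. The dummy variable estimate has asymptotic variance $\sigma^2/\varepsilon^2$.

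## APPENDIX

Write $h_i=H_{ii}$ for the leverages and $p(z)=P(Z=z)$. The first lemma is standard; compare Forster and Warmuth (2002) and Mourtada (2022).

**Lemma 1.-** *Under [2.1], $Eh_i=\rho_n$ and [2.5] holds. If $(e_i,Z_i)$ are i.i.d. with $E[e_1\mid Z_1]=0$ and $Ee_1^2<\infty$, then $E\|H\mathbf e\|^2=o(n)$.*

PROOF: The leverages are exchangeable and sum to the rank, so $Eh_i=\rho_n$. The increments $d_{n+1}-d_n=P(I_n(Z)=0)$ are nonincreasing and at most $\sum_zp(z)(1-p(z))^n\to0$. Hence $\rho_n$ decreases to zero and is at least $P(I_n(Z)=0)$.

If $Z$ is appended to the sample, the Sherman–Morrison formula shows that its leverage $h$ satisfies

$$1-h=I_n(Z)/(1+R_n(Z)). \tag*{[A.1]}$$

Therefore $E[R_n(Z)/(1+R_n(Z))]\le\rho_{n+1}\le\rho_n$, and Markov's inequality completes [2.5]. Finally, $E\|H\mathbf e\|^2=nE[h_1e_1^2]$, where $0\le h_1\le1$ and $h_1\to_p0$. Dominated convergence gives the last claim. ∎

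**Proof of theorem 1:** Regard the levels of positive probability as vertices, and each observation as an edge of unit resistance joining its two levels. Call this multigraph $G$. Equation [2.3] says that $W$ is a unit flow from $z^{(1)}$ to $z^{(2)}$. So $z$ is estimable exactly when its ends are joined in $G$. In that case the weights are the electrical current and $R_n(z)$ is the effective resistance. In particular, $h_i=R_n(Z_i)$ is the effective resistance between the ends of edge $i$. The elementary facts on networks used below are in Lyons and Peres (2016, Chapter 2).

We prove (c) first. The argument extends the cluster fluctuation method of Aizenman, Kesten and Newman (1987), also used by Hutchcroft (2020), from the components of a random graph to all its connected sets. Proposition 1.1 then reduces (a) and (b) to (c).

Let $A$ be a finite nonempty set of vertices. An edge *touches* $A$ if it has at least one end in $A$. Let $N=N(A)$ count the sample edges which touch $A$, and $b=b(A)$ those with exactly one end in $A$. Put

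$$\mu=\mu(A)=nP(Z\text{ touches }A),\qquad\Delta=\Delta(A)=(\sqrt\mu-\sqrt N)^2.$$

Call $A$ *connected* if it induces a connected subgraph of $G$. Define

$$\xi_A=\frac{e^{\Delta/3}}{N^4\binom Nb}$$

if $A$ is connected, $N\ge1$ and $\Delta>1$, and $\xi_A=0$ otherwise. Let $\Xi=\sum_A\xi_A$.

**Lemma 2.-** $E\,\Xi\le Cn$.

PROOF: Let $\omega_a(A)$ be the probability that $a$ independent copies of $Z$, each conditioned to touch $A$, have all their ends in $A$ and connect it. For $a=0$ this is the indicator that $A$ is a single vertex.

Consider an auxiliary sample of Poisson size with mean $nu$. The set $A$ is a component with $a$ edges with probability $\omega_a(A)e^{-u\mu}(u\mu)^a/a!$. An edge touches at most two components, so the values of $\mu$ over all components sum to at most $2n$. Therefore

$$\sum_A\omega_a(A)\,\mu\,e^{-u\mu}\frac{(u\mu)^a}{a!}\le2n\qquad(u>0).$$

Integrate over $0<u<2(a+1)/y$, where $y>0$. A gamma variable with mean $a+1$ is at most $2(a+1)$ with probability at least $1/2$. It follows that

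$$\sum_{A:\,\mu(A)\ge y}\omega_a(A)\le8n(a+1)/y.$$

Multiplying by $\frac43y^{1/3}$ and integrating over $0<y<1$ gives

$$\sum_A\omega_a(A)\min(1,\mu^{4/3})\le32n(a+1). \tag*{[A.2]}$$

Return to the actual sample and fix integers $N\ge1$ and $0\le b\le N$. Since $N(A)$ is binomial, $Es^{N(A)}\le e^{\mu(s-1)}$ for $s>0$. Taking $s=N/\mu$ yields

$$P(N(A)=N)\le e^{-J},\qquad J=\mu-N-N\log(\mu/N).$$

The inequality $\log y\le2(\sqrt y-1)$ shows that $J\ge\Delta$. A union bound over the choice of the $N-b$ internal edges now gives

$$P(A\text{ connected},\,N(A)=N,\,b(A)=b)\le\binom Nb\omega_{N-b}(A)\,e^{-J}.$$

If $\Delta>1$, then

$$e^{\Delta/3-J}\le e^{-2J/3}\le e\min(1,\mu^{4/3}).$$

This is immediate for $\mu\ge1$. For $\mu<1$, the condition $\Delta>1$ forces $N\ge2$, and then $e^{-J}\le(e/N)^N\mu^N\le e\mu^2$. Summing over $A$ by [A.2], and then over $b$ and $N$, we obtain

$$E\,\Xi\le32en\sum_{N\ge1}(N+1)^2/N^4.\qquad∎$$

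*Proof of (c).* We may assume $0<\kappa\le1$. Call the components left after the deletion *pieces*, and let $k\le|T|$ count the sample edges which join different pieces. Let $Q$ be the probability, given the sample and $T$, that $Z$ joins different pieces of one component of $G$. We must bound $EQ$. If $k=0$ then $Q=0$, so suppose $k\ge1$.

Let $\mathcal K$ be the family of components of $G$ which are split, $\mathcal A$ the family of their pieces, and $\mathcal F=\mathcal A\cup\mathcal K$. The members of $\mathcal F$ are distinct connected sets with $N\ge1$, and

$$|\mathcal F|\le3k,\qquad\sum_{\mathcal F}N\le3n,\qquad\sum_{\mathcal F}b=2k.$$

For any edge, subtract the number of members of $\mathcal K$ which it touches from the number of members of $\mathcal A$ which it touches. The result is one if the edge joins different pieces of one component, and zero otherwise. Consequently

$$nQ=\sum_{\mathcal A}\mu-\sum_{\mathcal K}\mu,\qquad k=\sum_{\mathcal A}N-\sum_{\mathcal K}N.$$

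Put $S=\sum_{\mathcal F}\Delta$. From $|\mu-N|\le2\sqrt{N\Delta}+\Delta$ and the Cauchy–Schwarz inequality,

$$nQ\le k+2\sqrt{3nS}+S. \tag*{[A.3]}$$

By the definition of $\xi_A$, every $A\in\mathcal F$ satisfies

$$\Delta\le1+3\log(1+\xi_A)+12\log N+3\log\binom Nb.$$

Concavity of the logarithm gives

$$\sum_{\mathcal F}\log(1+\xi_A)\le3k\log\Big(1+\frac{\Xi}{3k}\Big),\qquad\sum_{\mathcal F}\log N\le3k\log\Big(1+\frac nk\Big).$$

Also $\prod_{\mathcal F}\binom Nb\le\binom{3n}{2k}\le(3en/2k)^{2k}$. Hence

$$S\le Ck\log\{e+(n+\Xi)/k\}.$$

The function $(k,y)\mapsto k\log(e+y/k)$, taken to be zero at $k=0$, is concave and nondecreasing in both arguments. Jensen's inequality and lemma 2 give

$$ES\le Cn\kappa\log(e+C/\kappa)\le Cn\Psi(\kappa)^2.$$

Taking expectations in [A.3] proves (c). ∎

The next proposition follows the method of Alev, Anari, Lau and Oveis Gharan (2018), who cut along level sets of the potential and charge each cut to its smaller side. See also Peng, Sachdeva, Zhang and Zhao (2026). We prove the version needed here, in which volume is measured by powers of the leverages.

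**Proposition 1.1.-** *Let $0<\eta\le1$ and $t>0$. One can delete at most $C_\eta t^{-1}\sum_ih_i^{1-\eta}$ edges of $G$ so that any two vertices which remain joined have effective resistance at most $t$ in $G$.*

PROOF: Put $\alpha=(1+\eta/2)/(1+\eta)<1$ and $\delta=(2+4/\eta)/t$. Give each set of vertices the weight

$$w(A)=\delta\sum_{v\in A}\ \sum_{i:\,Z_i\text{ touches }v}h_i^{1-\eta}.$$

Suppose that a connected set $A$ contains vertices $v,v'$ whose resistance in $G$ is $R>t$. We claim that $A$ splits into nonempty sets $B$ and $A\setminus B$ joined by $k$ edges, where

$$1\le k\le\min\{w(B),w(A\setminus B)\}^\alpha. \tag*{[A.4]}$$

Let $\phi$ be the potential of a unit current in $G$, with $\phi(v)=0$ and $\phi(v')=R$. Let $f_i$ be the absolute current in edge $i$, which equals the potential drop along it. By reciprocity, $f_i$ is also the absolute potential difference between $v$ and $v'$ when a unit current is sent between the ends of edge $i$. The maximum principle therefore gives $f_i\le h_i$.

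For $s\in(0,R)$ not a value of $\phi$, let $B_s=A\cap\{\phi<s\}$. Let $E_s$ be the set of edges between $B_s$ and $A\setminus B_s$, and $k_s=|E_s|$. Then $k_s\ge1$, since $A$ is connected. The total current across level $s$ is one, so $\sum_{E_s}f_i\le1$. Jensen's inequality gives

$$k_s^{1+\eta}\le\sum_{i\in E_s}f_i^{-\eta}.$$

Edge $i$ belongs to $E_s$ for a set of values of $s$ of length at most $f_i$. Hence $y(s)=\delta\int_0^sk_\tau^{1+\eta}\,d\tau$ satisfies

$$y(s)\le w(B_s),\qquad y(R)-y(s)\le w(A\setminus B_s).$$

If no $B_s$ satisfied [A.4], we would have, for almost every $s$,

$$y'(s)\ge\delta\max\big[1,\ \min\{y(s),y(R)-y(s)\}^{1+\eta/2}\big].$$

This would imply

$$\delta R\le2\int_0^\infty\frac{dy}{\max(1,y^{1+\eta/2})}=2+4/\eta=\delta t,$$

contrary to $R>t$. The claim follows.

Start from the components of $G$. While some set contains a pair at resistance greater than $t$, split it as in [A.4], delete the $k$ edges, and replace the two parts by their connected components. Resistances and weights always refer to the original $G$. The process terminates because $G$ has finitely many edges.

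Charge each cut to the vertices of its lighter side $B$, in proportion to their weights. By [A.4], $w(B)\ge1$ and the charge per unit of weight is at most $w(B)^{\alpha-1}$. Between successive charges to a vertex, the weight of the charged set at least halves. So the total charge per unit of weight is at most $\sum_{j\ge0}2^{-j(1-\alpha)}$. The total weight is $2\delta\sum_ih_i^{1-\eta}$, which proves the bound. ∎

*Proof of (a) and (b).* Delete the edges given by proposition 1.1. By Jensen's inequality their expected number is at most $C_\eta n\rho_n^{1-\eta}/t$. A cell with $R_n(z)>t$ is estimable before this deletion and not after it. By (c),

$$P(R_n(Z)>t)\le C\Psi(C_\eta\rho_n^{1-\eta}/t). \tag*{[A.5]}$$

The choice $\eta=1$ gives (a).

For (b), put $t=u\rho_n$. If $t\le1$, then [2.5] gives the bound $2/u$. If $t>1$, then $\rho_n^{1-\eta}/t\le u^{-(1-\eta)}$, and we apply [A.5] with $\eta$ so small that $(1-\eta)/2>\gamma$. ∎

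**Proof of corollary 1.1:** Given all the regressors, $\sum_jW_{nj}(Z)U_j$ has second moment at most $\sigma^2R_n(Z)$. So the left side of [2.6] is at most $\sigma^rE[R_n(Z)^{r/2}]$. Integrating theorem 1(b), with $r/2<\gamma<1/2$, proves [2.6]. The remaining term in [2.4] satisfies $E[|m(Z)|^r(1-I_n(Z))]\to0$, by [2.5] and dominated convergence. ∎

**Proof of corollary 1.2:** The least norm solution of [2.3] lies in the range of $H$. Write $(H\mathbf U)_i=\phi(Z_i^{(1)})-\phi(Z_i^{(2)})$ for a function $\phi$ of the levels. On estimable cells we then have

$$\hat m(z)-m(z)=\phi(z^{(1)})-\phi(z^{(2)}).$$

By lemma 1, $\varepsilon_n=n^{-1}\sum_iE|(H\mathbf U)_i|\to0$.

Divide the real line into intervals of length $y$, with an independent uniform offset. Delete each observation whose two values of $\phi$ fall in different intervals. The expected fraction deleted is at most $\varepsilon_n/y$. A cell which remains estimable has both values in one interval. Theorem 1(c) therefore gives

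$$P\big(|\hat m(Z)-m(Z)|I_n(Z)>y\big)\le C\Psi(\varepsilon_n/y).$$

For $r<1/2$, integration bounds the $r$-th moment on estimable cells by $C_r\varepsilon_n^r$. The other cells are handled as in corollary 1.1. ∎

**Proof of theorem 2:** For fixed $n$ the weights are bounded, because only finitely many patterns of coincidences among levels can occur. So the moment in [2.7] is finite for each $n$ whenever $E|Y|^r<\infty$. It then suffices to show that this moment is unbounded over samples of Poisson size. In (b) we may assume $r\le2$, by Lyapunov's inequality. We also use Khintchine's inequality: for independent fair signs $Y_j$ and any $r>0$,

$$\textstyle E|\sum_jW_jY_j|^r\ge c_r(\sum_jW_j^2)^{r/2}.$$

*An amplifier.* We use an iterated network of the kind introduced by Moore and Shannon (1956), with the golden ratio fixed point of Valiant (1984). Let $\Gamma_0$ be one edge between two terminals. Let $\Gamma_k$ consist of two parallel branches, each formed by two copies of $\Gamma_{k-1}$ in series. For $k\ge1$ it is bipartite, with both terminals on the same side, and it has $4^k$ edges.

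If edges are present independently with probability $p$, the terminals are joined with probability given by the $k$-th iterate of $F(p)=1-(1-p^2)^2$. At $p_*=(\sqrt5-1)/2$ we have $F(p_*)=p_*$ and $F'(p_*)=4p_*^2$. Call an absent edge *critical* if the terminals are not joined but would be joined on adding it. The derivative of the connection probability is the expected number of pivotal edges (Russo's formula). So the expected number of critical edges at $p_*$ is $(1-p_*)(4p_*^2)^k$.

*The design.* For $k\ge4$ put $L=4^k$ and $M=40k\le L$. Block $k$ has two hubs $s_0,s_1$, joined by a *special* edge, and $L$ branches which meet only at the hubs. Branch $j$ consists of:

- a path $A_j$ of $L$ edges from $s_0$ to a vertex $v_j$;
- a copy of $\Gamma_k$ with terminals $s_0$ and $v_j$;
- a path $B_j$ of $L-1$ edges from $v_j$ to $s_1$.

The block is bipartite, so its edges can be taken as cells of a two-way design. Assign intensity $1$ to the special edge, $M$ to each path edge, and $\lambda=-\log(1-p_*)<1$ to each edge of the copies of $\Gamma_k$. The total intensity $\nu_k$ satisfies $L^2\le\nu_k\le3ML^2$.

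Take the blocks disjoint. Let $Z$ fall in block $k$ with probability $\pi_k=4/\{k(k+1)\}$, and within the block in proportion to the intensities. In a Poisson sample with mean size $\nu_k/\pi_k$, the edge counts in block $k$ are independent Poisson variables with the stated intensities.

Let $\mathcal E$ be the event that the special edge is observed exactly once and every path edge between $M/2$ and $2M$ times. By Chernoff's bound, the second requirement fails with probability at most $4L^2e^{-M/8}<1/2$. So $P(\mathcal E)\ge1/(2e)$. The event $\mathcal E$ is independent of the copies of $\Gamma_k$, whose edges are present with probability $p_*$. Hence

$$P(\mathcal E,\ Z\text{ is a critical edge of block }k)\ge\frac{L(1-p_*)(4p_*^2)^k}{2e}\cdot\frac{\lambda\pi_k}{\nu_k}\ge ck^{-3}p_*^{2k}. \tag*{[A.6]}$$

*The weights at a critical edge.* On $\mathcal E$, each $A_j$ has resistance in $[L/2M,2L/M]$, and each $B_j$ in $[L/4M,2L/M]$. The special edge together with all branches other than $j$ has conductance between $1$ and $1+4M$ from $s_0$ to $s_1$.

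Let $z$ be critical in branch $j$. The unit current between its ends must pass between $s_0$ and $v_j$ outside that copy of $\Gamma_k$. The share which goes through $B_j$ is at least

$$\frac{L/2M}{4L/M+1}\ge\frac1{10}.$$

Therefore $R_n(z)\ge L/(400M)$. Moreover, the special observation has absolute weight at least $1/\{10(1+4M)\}\ge1/(50M)$.

For (a), [A.6] and Khintchine's inequality bound the $r$-th moment below by $c_rk^{-3-r/2}(2^rp_*^2)^k$. This diverges if $r>2r_0$.

For (b), let $Y$ be $4^k$ times an independent fair sign on the special cell of block $k$, and zero on all cells which are not special. Then $m=0$ and $EY^2=\sum_k16^k\pi_k/\nu_k\le1$. On the event in [A.6], $|\hat m(Z)|\ge L/(50M)$. So the $r$-th moment is at least $c_rk^{-3-r}(4^rp_*^2)^k$, which diverges if $r>r_0$. ∎

**Proof of theorem 3:** We use a phenomenon familiar from random systems of equations with three variables each (Dubois and Mandler 2002): the first linear dependence involves a positive fraction of the equations.

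Let $Z$ be uniform on $\{1,\dots,L\}^3$. In a minimal dependent set of $k$ vectors $x(Z_i)$, every level which occurs does so at least twice. So in each coordinate at least $k/2$ values repeat an earlier one. For given indices and $k\le L$, this has probability at most $\{2^k(k/L)^{k/2}\}^3$.

Put $c_0=(64e)^{-2}$. The probability that the first $4L$ observations contain a dependent set of size at most $c_0L$ is then at most

$$\sum_{2\le k\le c_0L}\binom{4L}k8^k(k/L)^{3k/2}\le\sum_{2\le k\le c_0L}\big(32e\sqrt{k/L}\big)^k. \tag*{[A.7]}$$

Each term on the right is at most $2^{-k}$ and tends to zero, so the sum is $o(1)$.

Let $D_n$ be $n$ minus the rank of the first $n$ vectors. It is nondecreasing in $n$, with increments at most one. Let $n_0\le3L+1$ be the least $n$ with $P(D_n>0)>1/2$. Changing one observation changes $D_n$ by at most one, so the Efron–Stein inequality gives $\mathrm{Var}\,D_n\le n/2$. Since $P(D_{n_0-1}=0)\ge1/2$, it follows that $ED_{n_0-1}\le\sqrt{n_0}\le2\sqrt L$.

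Take $L$ large and $n_0\le n\le n_0+8\sqrt L$. Then $n\le4L$ and $ED_n\le11\sqrt L$. By [A.7], with probability at least $1/4$ the sample contains a minimal dependent set of more than $c_0L$ observations. Each of these is estimable from the others. Hence $n\ge c_0L$ and, by exchangeability,

$$P(I_{n-1}(Z)=1)\ge c_0/16.$$

On the other hand, [A.1] gives

$$E\frac{I_{n-1}(Z)}{1+R_{n-1}(Z)}=\frac{ED_n}n\le\frac{11}{c_0\sqrt L}.$$

For small $c$ and large $L$, this implies $P(I_{n-1}(Z)=1,\ R_{n-1}(Z)\le c\sqrt L)\le c_0/32$. So $P(R_{n-1}(Z)>c\sqrt L)\ge c_0/32$ throughout the stated range of $n$. This proves (a).

For (b), take copies of this design on disjoint sets of levels, with $L=2^k$ and probabilities $1/\{k(k+1)\}$, $k\ge1$. The weights at a cell involve only the observations in its own copy. Choose a Poisson sample size so that the count in copy $k$ has mean $n_0-1+4\sqrt L$. By Chebyshev's inequality, the count is within $4\sqrt L$ of its mean with probability at least $3/4$. The preceding bound and Khintchine's inequality show that the $r$-th moment is at least $c_rk^{-2}2^{kr/4}$ for large $k$. This is unbounded, and [2.7] follows as in theorem 2. ∎

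**Proof of theorem 4:** Call a finitely supported function $\ell$ on $\mathcal D$ a *relation* if $\sum_z\ell(z)x(z)=0$. A function $g$ is additive exactly when $x(z)\mapsto g(z)$ extends to a linear map, that is, when $\sum_z\ell(z)g(z)=0$ for every relation. Thus $\mathcal S$ is the orthogonal complement of the functions $\ell/p$ among square integrable functions of $Z$. So $\mathcal S$ is closed, and those functions are dense in $\mathcal S^\perp$.

(a) Let $V$ be the residual of $X$ after projection on $\mathcal S$. Then $(I-H)\mathbf X=(I-H)\mathbf V$. We show, one coordinate at a time, that

$$\|H\mathbf V\|^2=o_p(n). \tag*{[A.8]}$$

Write $V=(X-E[X\mid Z])+f(Z)$, where $f\in\mathcal S^\perp$. Lemma 1 handles the first term. Since $H$ is a contraction, density and the law of large numbers reduce the second term to the case $f=\ell/p$.

Let $\hat p$ denote the sample frequencies. Once every cell in the support of $\ell$ has been observed, the vector with entries $\ell(Z_i)/\hat p(Z_i)$ is orthogonal to all the dummies. Its squared distance from the vector with entries $f(Z_i)$ is $o(n)$ almost surely. This proves [A.8], and hence $\hat\Phi\to_p\Phi$.

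With probability tending to one,

$$n^{1/2}(\hat\beta-\beta)=\hat\Phi^{-1}n^{-1/2}\{\mathbf V'\mathbf U-(H\mathbf V)'\mathbf U\}.$$

Given the regressors, $(H\mathbf V)'\mathbf U$ has mean square $\sigma^2\|H\mathbf V\|^2=o_p(n)$. The vectors $V_iU_i$ are i.i.d. with mean zero and variance $\sigma^2\Phi$, so the central limit theorem applies. Lemma 1 gives $\|H\mathbf U\|^2=o_p(n)$, and together with $\hat\beta\to_p\beta$ this yields $\hat\sigma^2\to_p\sigma^2$.

(b) For $q=2$, write $g\in\mathcal S$ as $g(z)=\phi(z^{(1)})-\phi(z^{(2)})$, and truncate $\phi$ at $\pm M$. The resulting additive functions have bounded components, are dominated by $|g|$, and converge pointwise to $g$ as $M\to\infty$. So $\mathcal S=\mathcal S_0$. For $q=1$, truncate $g$ itself.

(c) We use a support on which every function is additive. Such supports are the "good sets" of Kłopotowski, Nadkarni and Bhaskara Rao (2004). Define $p$ and a function $\psi$ as follows, where $j=1,2,\dots$

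| $z$ | $(1,0,0)$ | $(j,j,0)$ | $(j,0,j)$ | $(j+1,j,j)$ |
|---|---|---|---|---|
| $4p(z)$ | $1$ | $2^{-j}$ | $2^{-j}$ | $2^{-j}$ |
| $\psi(z)$ | $-1$ | $1$ | $1$ | $-1$ |

The sum of $p\psi$ over the cells containing any given level is zero. So $\psi\perp\mathcal S_0$.

Yet every function $g$ on this support is additive. Set $g_2(0)=g_3(0)=0$. The first cell determines $g_1(1)$. The three cells with index $j$ then determine $g_2(j)$, $g_3(j)$ and $g_1(j+1)$ in turn. In particular $\psi\in\mathcal S$.

Take $X=\psi(Z)+\varepsilon\zeta$, where $\zeta$ is a fair sign independent of $Z$. Then $\Phi=\varepsilon^2$ and $\Phi_0=1+\varepsilon^2$. Finally, $E[X^2\mid Z]=1+\varepsilon^2$, and $E[X\theta(Z)]=0$ when $\theta$ has bounded components. These identities give the variance quoted after the theorem. ∎
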